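# Maximum Margin Preference Learning Invariant to Unit-Free Groups of Feature Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

The preferences inferred by a maximum margin method depend on how the features are written down. Montazery and Wilson characterised the inferences that survive every rescaling of the preference inputs, or of both inputs and features. Features can also be rewritten in other ways, such as adding one to another or recoding a categorical attribute. For hard margins and finite consistent inputs, we extend their characterisations to every *unit-free* group of linear feature transformations, meaning every group closed under conjugation by rescalings. Their two theorems are the cases of the trivial group and the group of rescalings. If the group contains all rescalings, and each feature is non-zero in some input, we show that the induced preference relation depends only on a partition of the features. For these relations we classify the complexity of testing dominance. For any family of block sizes closed under deleting features, the problem is in P, coNP-complete or ∀ℝ-complete, according to an explicit criterion. In particular, two blocks need only $2m$ linear programs for $m$ inputs, whereas three blocks give a coNP-complete problem.

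## 1 Introduction

Recommender systems often learn a linear utility function from a user's comparisons between alternatives. Methods such as SVMRank [Joachims, 2002] do this by maximising a margin. The outcome is affected by choices that say nothing about the user, such as whether a duration is recorded in hours or in minutes.

One response is to accept only the inferences that hold however these choices are made. Wilson and Montazery [2016] took this approach for the scales of the features. Montazery and Wilson [2017; 2021] treated the scales of the preference inputs, and the two kinds of scale together. Their main theorems describe the weight vectors that can be learnt under some rescaling.

Scales are not the only arbitrary choice. A purchase can be described by its price and delivery charge, or by its total cost and delivery charge. A categorical attribute has many linearly equivalent codings. Conversely, some rescalings may be unreasonable, since two durations would normally be given in the same unit. In each case the admissible rewritings form a group of matrices.

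In this paper we characterise the learnable weight vectors for every such group whose definition does not depend on the units of the features (Theorem 7). The group need not be closed or connected. We then consider the groups that contain all rescalings, and so cover every linear invariance requirement that strengthens Montazery and Wilson's. When each feature is non-zero in some input, these groups give exactly one preference relation for each partition of the features (Theorem 9 and Corollary 10). Finally, we determine how the block sizes govern the complexity of dominance (Theorem 17).

The sensitivity of support vector machines to linear maps of the data is discussed in [Shivaswamy and Jebara, 2010], and Bhagoji et al. [2017] observe that unrestricted maps can produce almost any classifier correlated with the labels. Our description of the groups adapts the classification of matrix groups that contain, or are normalised by, the diagonal matrices [Borevich, 1976; Borevich and Vavilov, 1978]; see also [Draisma et al., 2013]. The equation at the centre of our analysis is a secant equation for a structured positive definite matrix. For matrices with a prescribed sparsity pattern, such equations were studied by Toint [1981].

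Section 2 recalls the maximum margin relation and the earlier characterisations. Section 3 treats unit-free groups, and Section 4 the groups that contain all rescalings. Section 5 deals with computation, and Section 6 concludes.

## 2 Maximum Margin Preference Relation

Alternatives are vectors in $\mathbb R^n$, and $u(j)$ denotes coordinate $j$ of a vector $u$. A stated preference for $a_i$ over $b_i$ is recorded as $\lambda_i=a_i-b_i$. The *preference inputs* are $\Lambda=\{\lambda_1,\dots,\lambda_m\}$, with $m\ge1$. We write
$$\Lambda^{>}=\{u: u\cdot\lambda>0\ \ \forall\lambda\in\Lambda\},\qquad \Lambda^{\ge}=\{u: u\cdot\lambda\ge1\ \ \forall\lambda\in\Lambda\}.$$
Throughout, $\Lambda$ is *consistent*, meaning that these sets are non-empty. The set of non-negative combinations of the inputs is $\mathrm{co}(\Lambda)$. For a set $B$ of features, let $\langle u,\mu\rangle_B=\sum_{j\in B}u(j)\mu(j)$.

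The maximum margin weight vector $\omega^*_\Lambda$ is the element of $\Lambda^\ge$ with least Euclidean norm. It prefers $\alpha$ to $\beta$ if $\omega^*_\Lambda\cdot\alpha\ge\omega^*_\Lambda\cdot\beta$. At the other extreme, the cone-based relation $\alpha\succcurlyeq^C_\Lambda\beta$ requires $u\cdot\alpha\ge u\cdot\beta$ for every $u\in\Lambda^>$. We use the standard Karush–Kuhn–Tucker conditions for $\omega^*_\Lambda$.

**Lemma 1.** *We have $w=\omega^*_\Lambda$ if and only if $w\in\Lambda^\ge$ and $w\in\mathrm{co}(\{\lambda\in\Lambda:w\cdot\lambda=1\})$.*

Rescaling the inputs by $t\in(0,1]^m$ gives $\Lambda_t=\{t_1\lambda_1,\dots,t_m\lambda_m\}$. Allowing larger factors gives no new preferences, since a factor common to all inputs only changes the length of $\omega^*_\Lambda$. A *rescaling* of the features is a diagonal matrix $\tau$ with positive diagonal entries $\tau(j)$. These matrices form a group $D$.

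Let $\mathrm{SI}(\Lambda)$ be the set of weight vectors learnt under rescalings of the inputs. Let $\mathrm{SIF}(\Lambda)$ be the set learnt under rescalings of both inputs and features, and $\succcurlyeq^{I,F}_\Lambda$ the associated relation. Theorems 9 and 13 of [Montazery and Wilson, 2017] state that
$$\mathrm{SI}(\Lambda)=\mathrm{co}(\Lambda)\cap\Lambda^\ge,\tag{1}$$
$$\mathrm{SIF}(\Lambda)=\{u\in\Lambda^\ge: u\text{ has the same signs as some }\mu\in\mathrm{co}(\Lambda)\}.\tag{2}$$

## 3 Transformation of Features and Preference Inputs

Suppose that every alternative $\alpha$ is rewritten as $g\alpha$, for an invertible matrix $g$. The learnt utility of $\alpha$ becomes $\omega^*_{g\Lambda}\cdot g\alpha$. In the original coordinates, the weight vector is therefore $g^T\omega^*_{g\Lambda}$.

**Definition 1.** For a group $G$ of invertible $n\times n$ matrices, let
$$\mathrm S_G(\Lambda)=\{g^T\omega^*_{g\Lambda}:g\in G\},\qquad \mathrm{SI}_G(\Lambda)=\bigcup_{t\in(0,1]^m}\mathrm S_G(\Lambda_t).$$
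We write $\alpha\succcurlyeq^{I,G}_\Lambda\beta$ if $u\cdot\alpha\ge u\cdot\beta$ for all $u\in\mathrm{SI}_G(\Lambda)$.

The trivial group gives $\mathrm{SI}(\Lambda)$, and $D$ gives $\mathrm{SIF}(\Lambda)$. Say that $\mu$ is *$G$-linked* to $u$ if $u=g^Tg\mu$ for some $g\in G$.

**Proposition 2.** *We have $u\in\mathrm{SI}_G(\Lambda)$ if and only if $u\in\Lambda^\ge$ and some $\mu\in\mathrm{co}(\Lambda)$ is $G$-linked to $u$. The same holds for $\mathrm S_G(\Lambda)$, with $\mu$ restricted to $\mathrm{co}(\{\lambda\in\Lambda:u\cdot\lambda=1\})$.*

**Proof:** The statement about $\mathrm S_G(\Lambda)$ is Lemma 1 applied to $g\Lambda$ and $w=g^{-T}u$, since $w\cdot g\lambda=u\cdot\lambda$. For $\mathrm{SI}_G(\Lambda)$, necessity follows from $\Lambda_t^\ge\subseteq\Lambda^\ge$ and $\mathrm{co}(\Lambda_t)=\mathrm{co}(\Lambda)$. For sufficiency, take $t_i=1/(u\cdot\lambda_i)$, so that $u\cdot\lambda=1$ for every $\lambda\in\Lambda_t$. □

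It remains to determine which pairs are linked.

### 3.1 Unit-Free Groups

After a change of units $\tau$, the transformation $g$ has matrix $\tau g\tau^{-1}$. This motivates the following definition.

**Definition 2.** A group $G$ is *unit-free* if $\tau G\tau^{-1}=G$ for all $\tau\in D$.

Examples include all groups of diagonal matrices, all groups that contain $D$, the unit lower triangular matrices, and the matrices of determinant one. For the rest of this section, $G$ is unit-free.

Let $\Delta_{ij}$ be the matrix with a single $1$, in position $(i,j)$. For $i\ne j$, the *shear* $e_{ij}(s)=I+s\Delta_{ij}$ adds $s$ times feature $j$ to feature $i$. Write $j\sqsubseteq i$ if $j=i$ or $e_{ij}(1)\in G$. In the latter case, conjugating by rescalings and inverting shows that $e_{ij}(s)\in G$ for all real $s$.

For distinct $i,j,k$, the commutator of $e_{ij}(1)$ and $e_{jk}(1)$ is $e_{ik}(1)$. Thus $\sqsubseteq$ is a pre-order. We use "above" and "below" for this pre-order, allowing equality, and call its equivalence classes *classes*.

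Let $E$ be the group generated by the shears in $G$. It too is unit-free. Let $H$ be the set of $\tau\in D$ such that $O\tau\in G$ for some signed permutation matrix $O$.

The next lemma adapts the classification cited in the introduction. Its proof uses a fact about an arbitrary group of invertible real matrices, closed or not: the matrices $X$ such that $\exp(sX)$ is in the group for all real $s$ form a vector space closed under $[X,Y]=XY-YX$ [Rossmann, 2002, Section 2.2].

**Lemma 3.** $\{g^Tg:g\in G\}=\{\tau e^Te\,\tau:\tau\in H,\ e\in E\}$.

**Proof:** The product $G'=GD$ is a group, and $G'/G$ is abelian. The shear $e_{ij}(1)$ is its own commutator with a suitable rescaling, so it lies in $G'$ only if it lies in $G$.

Let $A=\{X:\exp(sX)\in G'\text{ for all }s\}$. This space contains all diagonal matrices, and contains $\Delta_{ij}$ exactly when $j\sqsubseteq i$. For $X\in A$ and $i\neq j$, it contains
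$$Y=[\Delta_{ii},[X,\Delta_{jj}]]=X_{ij}\Delta_{ij}+X_{ji}\Delta_{ji}\quad\text{and}\quad Y+[\Delta_{ii},Y]=2X_{ij}\Delta_{ij}.$$
Hence $A$ is the span of $\{\Delta_{ij}:j\sqsubseteq i\}$. The subspaces invariant under $A$ are therefore the coordinate subspaces $\mathbb R^U$ with $U$ upward closed.

Take $g\in G$. Since $gAg^{-1}=A$, the matrix $g$ permutes these subspaces. Since $\det g\ne0$, there is a permutation $\pi$ with $g_{\pi(j),j}\ne0$ for all $j$. If $g\mathbb R^U=\mathbb R^{U'}$ then $\pi(U)\subseteq U'$, and equality holds by comparing dimensions. Thus $g=Pa$, where $P$ is the permutation matrix of $\pi$ and $a$ preserves each of these subspaces. It follows that $a\in A$.

Right multiplication by $e_{ij}(s)\in E$ adds a multiple of column $i$ to column $j$, and preserves $A$. The matrix $a$ is block triangular, with an invertible diagonal block for each class. Column additions within classes make these blocks diagonal. The remaining off-diagonal entries can then be removed, working from the highest classes downwards.

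Consequently $g=O\tau e'$, with $O$ a signed permutation matrix, $\tau\in D$ and $e'\in E$. Here $O\tau\in G$, so $\tau\in H$. Putting $e=\tau e'\tau^{-1}\in E$ gives $g^Tg=\tau e^Te\tau$. Conversely, given $\tau\in H$ and $e\in E$, choose $O$ with $O\tau\in G$ and take $g=O\tau(\tau^{-1}e\tau)$. □

### 3.2 Characterisation of $\mathrm{SI}_G(\Lambda)$

We now eliminate the shears. Given a pair of vectors $(\mu,u)$, let ${\uparrow}\mu$ be the set of features above some $j$ with $\mu(j)\neq0$. Let ${\downarrow}u$ be the set of features below some $i$ with $u(i)\ne0$. The *core* of the pair is
$$Q={\uparrow}\mu\cap{\downarrow}u.$$
It is a union of classes. Its *parts* are the connected components of the graph on $Q$ that joins comparable features.

Minimal and maximal classes are always taken within $Q$, and both are called *extreme*. A *source* is a feature that forms a minimal class by itself, and a *sink* is one that forms a maximal class by itself. In a part $C$ with at least two features, no source is a sink. The *slack* of such a part is
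$$\sigma_C=\langle u,\mu\rangle_C-\sum_{\text{sources }j\in C}\mu(j)^2-\sum_{\text{sinks }i\in C}u(i)^2 .$$

**Definition 3.** The pair $(\mu,u)$ is *balanced* if the following conditions hold.

- **(B1)** Each $j$ with $\mu(j)\ne0$ is above an element of $Q$, and each $j$ with $u(j)\neq0$ is below an element of $Q$.
- **(B2)** If $\{j\}$ is a part, then $u(j)=\mu(j)$.
- **(B3)** For each larger part $C$:
  - $\sigma_C=0$ if $C$ consists only of sources and sinks;
  - $\sigma_C>0$ if $C$ contains an extreme class with at least two features;
  - $\sigma_C\ge0$ otherwise.

Let a matrix $e$ act on pairs by $(\mu,u)\mapsto(e\mu,e^{-T}u)$. Then $u=e^Te\mu$ exactly when the image has the form $(x,x)$. The shear $e_{ij}(s)$ changes just two coordinates:
$$\mu(i)\leftarrow\mu(i)+s\mu(j),\qquad u(j)\leftarrow u(j)-s\,u(i).\tag{3}$$

**Lemma 4.**

*(a) For any pair, $\mu$ is non-zero somewhere on each minimal class, and $u$ is non-zero somewhere on each maximal class.*

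*(b) The action of $E$ preserves ${\uparrow}\mu$, ${\downarrow}u$, the value of $\mu$ at each source, the value of $u$ at each sink, and $\langle u,\mu\rangle_C$ for each part $C$. Hence it preserves balance.*

*(c) Every pair $(x,x)$ is balanced.*

**Proof:** (a) A minimal class is above some $j$ with $\mu(j)\ne0$. This $j$ is also in ${\downarrow}u$, and hence in $Q$. By minimality it is in the class. The other statement is symmetric.

(b) By (3), a shear in $E$ cannot enlarge ${\uparrow}\mu$ or ${\downarrow}u$. Neither can its inverse, so these sets are preserved.

Suppose the shear changes $\mu(i)$, with $i\in Q$. Then $\mu(j)\ne0$ and $j\sqsubseteq i$, so $j\in Q$ and $i$ is not a source. Sinks are symmetric.

Finally, the shear adds $s\mu(j)u(i)$ to the product $u(i)\mu(i)$, and subtracts the same amount from $u(j)\mu(j)$. If this amount is non-zero, then $i$ and $j$ both lie in $Q$, and in the same part.

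(c) The support of $x$ is contained in $Q$, which gives (B1), and (B2) is immediate. The slack $\sigma_C$ is the sum of $x(k)^2$ over the features of $C$ that are neither sources nor sinks. Together with (a), this gives (B3). □

**Lemma 5.** *Let $K$ be a class with at least two features, and suppose $\langle u,\mu\rangle_K>0$. Then shears within $K$ can make $\mu$ and $u$ equal on $K$, without changing any other coordinate.*

**Proof:** Restrict all vectors to $K$. The shears within $K$ generate all matrices on $\mathbb R^K$ of determinant one. For $c>0$, consider the BFGS update of $cI$,
$$P=\frac{uu^T}{u\cdot\mu}+c\Big(I-\frac{\mu\mu^T}{\|\mu\|^2}\Big).$$
It is positive definite and satisfies $P\mu=u$. Its determinant is $c^{|K|-1}\|\mu\|^{-2}(u\cdot\mu)$, so we can choose $c$ with $\det P=1$. The matrix $P^{1/2}$ then has the required effect. □

**Proposition 6.** *The vector $\mu$ is $E$-linked to $u$ if and only if $(\mu,u)$ is balanced.*

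**Proof:** Necessity follows from Lemma 4(b) and (c). For sufficiency, we apply shears in $E$ to a balanced pair until the two vectors are equal. The core and its parts stay fixed throughout.

*Step 1: features outside the core.* Suppose $i\notin Q$ and $\mu(i)\ne0$. Then $u(i)=0$. By (B1) and Lemma 4(a), $i$ is above some $j\in Q$ with $\mu(j)\ne0$. By (3), a shear $e_{ij}(s)$ sets $\mu(i)$ to zero and changes nothing else. Symmetrically, we set $u$ to zero outside $Q$.

Shears within a part affect only that part, so we now treat each part $C$ separately. If $|C|=1$, (B2) applies. If $C$ is a single larger class, then $\langle u,\mu\rangle_C=\sigma_C>0$ and Lemma 5 applies.

Otherwise, no class of $C$ is both minimal and maximal. By Lemma 4(a), we can choose a representative $j$ with $\mu(j)\ne0$ in each minimal class, and a representative $i$ with $u(i)\neq0$ in each maximal class. Steps 2 and 3 never change $\mu$ on a minimal class or $u$ on a maximal class.

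*Step 2: features in no extreme class.* Call these features *inner*. For an inner feature $k$, choose representatives with $j\sqsubseteq k\sqsubseteq i$. A shear $e_{kj}(s)$ gives $\mu(k)$ any desired value, and a shear $e_{ik}(s')$ then does the same for $u(k)$. No other inner coordinate changes. We can therefore arrange that $\mu(k)=u(k)=x(k)$ for all inner $k$, with any prescribed values $x(k)$.

We choose these values together with a target $p_K$ for each extreme class $K$ of $C$. A source $j$ has target $\mu(j)^2$, and a sink $i$ has target $u(i)^2$. The other choices follow the three cases of (B3).

- In the first case there is nothing more to choose.
- In the second, take all $x(k)=0$, and give the larger extreme classes positive targets with sum $\sigma_C$.
- In the third there is an inner feature, and we take $\sum_k x(k)^2=\sigma_C$.

Since $\langle u,\mu\rangle_C$ is preserved, in every case we now have
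$$\sum_{K\text{ extreme}}\langle u,\mu\rangle_K=\sum_{K\text{ extreme}}p_K.$$

*Step 3: meeting the targets.* Form a graph on the extreme classes of $C$, joining each minimal class to the maximal classes above it. This graph is connected. Indeed, the extreme classes comparable with a given feature lie in one component. Two comparable features give the same component, because some maximal class is above both, and $C$ is connected.

Consider an edge, with representatives $j\sqsubseteq i$. The shear $e_{ij}(s)$ changes only $\mu(i)$ and $u(j)$. It transfers the amount $s\mu(j)u(i)$ from the inner product on the class of $j$ to the inner product on the class of $i$. This amount is arbitrary, since $\mu(j)u(i)\ne0$.

Take a spanning tree. Repeatedly use the edge at a leaf to meet the target of that leaf, and then discard the leaf. The last class meets its target because the totals agree.

At a source we now have $u(j)\mu(j)=\mu(j)^2\neq0$, so $u(j)=\mu(j)$. The same holds at sinks. Each larger extreme class has a positive inner product, so Lemma 5 completes the proof. □

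By Lemma 3, $\mu$ is $G$-linked to $u$ exactly when $\tau\mu$ is $E$-linked to $\tau^{-1}u$ for some $\tau\in H$. Propositions 2 and 6 now give our main result.

**Theorem 7.** *Let $G$ be any unit-free group, and let $\Lambda$ be finite and consistent. Then $u\in\mathrm{SI}_G(\Lambda)$ if and only if $u\in\Lambda^\ge$ and there are $\mu\in\mathrm{co}(\Lambda)$ and $\tau\in H$ such that $(\tau\mu,\tau^{-1}u)$ is balanced. The same holds for $\mathrm S_G(\Lambda)$, with $\mu$ restricted to $\mathrm{co}(\{\lambda\in\Lambda:u\cdot\lambda=1\})$.*

If $G$ contains no non-trivial shear, a pair is balanced exactly when its two vectors are equal. Thus the trivial group gives (1), and $G=D$ gives (2). The statement about $\mathrm S_D(\Lambda)$ is Theorem 12 of [Montazery and Wilson, 2017].

**Example 1.** Let $\Lambda=\{(1,1)\}$ and $G=\{e_{21}(s):s\in\mathbb R\}$, so that $H=\{I\}$. Take $u\in\Lambda^\ge$ and $\mu=(c,c)$ with $c>0$. If $u(2)\ne0$, feature 1 is a source and feature 2 is a sink, and balance means $c\,(u(1)+u(2))=c^2+u(2)^2$. If $u(2)=0$, it means $c=u(1)$. Hence
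$$\mathrm{SI}_G(\Lambda)=\{u: u(1)+u(2)\ge\max(1,2|u(2)|)\}.$$
This set lies strictly between $\mathrm{SI}(\Lambda)$ and $\Lambda^\ge$, and is incomparable with $\mathrm{SIF}(\Lambda)$.

## 4 Simultaneous Rescaling and Mixing of Features

In this section $G$ is any group that contains $D$. Such a group is unit-free and has $H=D$, so we can also eliminate $\tau$.

**Proposition 8.** *Suppose $D\subseteq G$. Then $\mu$ is $G$-linked to $u$ if and only if $(\mu,u)$ satisfies (B1) and $\langle u,\mu\rangle_C>0$ for every part $C$.*

**Proof:** Passing to $(\tau\mu,\tau^{-1}u)$ preserves the core, (B1) and each $\langle u,\mu\rangle_C$. On a part $\{j\}$, both $\mu(j)$ and $u(j)$ are non-zero, and (B2) can be achieved exactly when they have the same sign.

On a larger part, the terms subtracted in the slack become $\tau(j)^2\mu(j)^2$ and $u(i)^2/\tau(i)^2$. By Lemma 4(a), they can independently take any positive values, and no others. If there are no such terms, the second case of (B3) applies. In either event, (B3) can be achieved exactly when $\langle u,\mu\rangle_C>0$. □

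The set $\mathrm{SI}_G(\Lambda)$ depends on the whole pre-order, but the preference relation depends on much less. Let $\Pi_G$ be the partition of all $n$ features into the connected components of the comparability graph of $\sqsubseteq$. Say that $\Lambda$ *uses every feature* if each feature is non-zero in some input.

**Definition 4.** For a partition $\Pi$ of the features into blocks, let
$$V_\Pi(\Lambda)=\{u\in\Lambda^>:\text{some }\mu\in\mathrm{co}(\Lambda)\text{ has }\langle u,\mu\rangle_B>0\text{ for all }B\in\Pi\}.$$
We write $\alpha\succcurlyeq^\Pi_\Lambda\beta$ if $u\cdot\alpha\ge u\cdot\beta$ for all $u\in V_\Pi(\Lambda)$.

**Theorem 9.** *Suppose $D\subseteq G$ and $\Lambda$ uses every feature. Then $\succcurlyeq^{I,G}_\Lambda$ is equal to $\succcurlyeq^{\Pi_G}_\Lambda$.*

**Proof:** Let $V=V_{\Pi_G}(\Lambda)$, and let $T$ be the set of positive multiples of elements of $\mathrm{SI}_G(\Lambda)$. By Proposition 2, $T$ consists of the $u\in\Lambda^>$ to which some $\mu\in\mathrm{co}(\Lambda)$ is $G$-linked. It suffices to show that $T$ and $V$ have the same closure.

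Each coordinate of $\sum_ir_i\lambda_i$ is a non-zero linear function of $r$. Vectors with no zero coordinate are therefore dense in $\mathrm{co}(\Lambda)$.

Take $u\in V$, with witness $\mu$. An arbitrarily small perturbation of both vectors, with $\mu$ kept in $\mathrm{co}(\Lambda)$, removes all zero coordinates and preserves the strict inequalities. The core then contains every feature, and its parts are the blocks. By Proposition 8, the perturbed $u$ is in $T$.

Conversely, take $u=g^Tg\mu\in T$. Choose $\mu'\in\mathrm{co}(\Lambda)$ near $\mu$ with no zero coordinate. Then $u'=g^Tg\mu'$ is near $u$, and so lies in $\Lambda^>$. By Lemma 3, the positive definite matrix $g^Tg$ is block diagonal with respect to $\Pi_G$. Hence $\langle u',\mu'\rangle_B>0$ for every block $B$, and $u'\in V$. □

**Corollary 10.** *On input sets that use every feature, the rules $\Lambda\mapsto{\succcurlyeq^{I,G}_\Lambda}$ with $D\subseteq G$ are in bijection with the partitions of the features. The partition into singletons gives $\succcurlyeq^{I,F}_\Lambda$, and the one-block partition gives $\succcurlyeq^C_\Lambda$. Every other partition gives a relation between these two.*

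**Proof:** Each partition arises from its group of invertible block diagonal matrices. If $\Lambda=\{(1,\dots,1)\}$, then $V_\Pi(\Lambda)$ consists of the vectors with a positive sum on each block. So $\alpha\succcurlyeq^\Pi_\Lambda\beta$ exactly when $\alpha-\beta$ is a non-negative combination of the indicator vectors of the blocks. This determines $\Pi$.

For general $\Lambda$, merging blocks can only enlarge $V_\Pi(\Lambda)$. The one-block partition gives $\Lambda^>$, and $\Pi_D$ is the partition into singletons. □

For instance, suppose we allow rescalings and the addition of feature 1 to each other feature. If $\Lambda$ uses every feature, only the inferences of $\succcurlyeq^C_\Lambda$ survive, just as if all invertible matrices were allowed. The hypothesis on $\Lambda$ is needed: for $\Lambda=\{(0,1,1)\}$, Proposition 8 shows that this group still prefers $(0,1,0)$ to $0$.

## 5 Computation of Inferences

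We now consider deciding whether $\alpha\succcurlyeq^\Pi_\Lambda\beta$. An instance consists of $\Pi$, rational vectors $\alpha$ and $\beta$, and a consistent rational $\Lambda$ that uses every feature. Put $W=\{u\in\Lambda^>:u\cdot(\alpha-\beta)<0\}$. Dominance *fails* exactly when
$$\text{there are }u\in W\text{ and }\mu\in\mathrm{co}(\Lambda)\text{ with }\langle u,\mu\rangle_B>0\text{ for all }B\in\Pi.\tag{4}$$

The class ∃ℝ consists of the problems reducible in polynomial time to the existential theory of the reals, and ∀ℝ consists of their complements. By (4), dominance is always in ∀ℝ. We use three known results.

- **(R1)** Systems of rational polynomial inequalities of bounded degree, in a bounded number of unknowns, can be decided in polynomial time [Renegar, 1992].
- **(R2)** A cone defined by rational weak linear inequalities is generated by finitely many rational vectors, each of polynomial size [Schrijver, 1986, Theorem 10.2].
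- **(R3)** Given an orientation $\pm1$ for every triple of indices, it is ∃ℝ-complete to decide whether there are points in the plane with these orientations [Mnëv, 1988; Shor, 1991; see Matoušek, 2014].

### 5.1 Algorithms

With one block, (4) just says that $W$ is non-empty. With two blocks the condition is bilinear, but a connectedness argument separates the two inequalities.

**Proposition 11.** *If $\Pi$ has two blocks, then (4) holds if and only if, for each block $B$ separately, there are $u\in W$ and $\lambda\in\Lambda$ with $\langle u,\lambda\rangle_B>0$. Dominance can therefore be decided with $2m$ linear programs.*

**Proof:** In (4) we can take $\mu$ in the convex hull of $\Lambda$. The set $W\times\mathrm{conv}(\Lambda)$ is convex, and so is connected. On it, the two block products sum to $u\cdot\mu>0$. It is therefore covered by the two relatively open sets on which one or the other product is positive.

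By connectedness, these sets intersect exactly when both are non-empty. By linearity in $\mu$, each is non-empty exactly when it contains a point with $\mu\in\Lambda$. □

**Lemma 12.** *Fix an integer $c$. Dominance is:*

*(a) in coNP for partitions with fewer than $c$ non-singleton blocks;*

*(b) in P for partitions with fewer than $c$ blocks, at most one of which is not a singleton;*

*(c) in P when $n\le c$.*

**Proof:** Write $\mu_r=\sum_ir_i\lambda_i$. Let $J$ be the set of features in singleton blocks, and let $q$ be the number of other blocks. For $\varepsilon\in\{-1,1\}^J$, define
$$W_\varepsilon=\{u\in W:\varepsilon(j)u(j)>0\ \forall j\in J\},\qquad R_\varepsilon=\{r\ge0:\varepsilon(j)\mu_r(j)>0\ \forall j\in J\}.$$
Linear programming decides whether these sets are non-empty. If they are, their closures are obtained by making all the inequalities weak.

Condition (4) holds exactly when, for some $\varepsilon$, both sets are non-empty and there are $u\in\overline{W_\varepsilon}$ and $r\in\overline{R_\varepsilon}$ with $\langle u,\mu_r\rangle_B>0$ for the $q$ other blocks. We may pass to the closures because these $q$ inequalities are strict.

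(a) For fixed $u$, the $q$ block products form a linear map from $r$ to $\mathbb R^q$. By Carathéodory's theorem, we can replace $r$ by a non-negative combination of at most $q$ generators of $\overline{R_\varepsilon}$ without changing the products. We can then do the same for $u$.

By (R2), these generators and $\varepsilon$ form a certificate of polynomial size. To verify it, check that the sets are non-empty and that the given vectors lie in their closures. Then use (R1) to decide whether at most $2q$ suitable coefficients exist.

(b) There are at most $2^c$ choices of $\varepsilon$. If $q=0$, non-emptiness is all that must be checked. If $q=1$, we can take $r$ on an extreme ray of the pointed cone $\overline{R_\varepsilon}$. Such a ray is determined by making $m-1$ of the $m+|J|$ defining inequalities tight, so there are polynomially many candidates. For each, the condition on $u$ is a linear program.

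(c) By Carathéodory's theorem, $\mu$ is a non-negative combination of at most $n$ inputs. For each choice of these inputs, (4) is a system in at most $2n$ unknowns, and (R1) applies. □

### 5.2 Hardness

The *shape* of a partition is the list of its block sizes in non-increasing order. In the reductions below, we identify a vector $\lambda$ with the linear form $u\mapsto u\cdot\lambda$. We specify only $\alpha-\beta$.

The first lemma builds arbitrary strict linear constraints into an instance, using inputs that can never help to satisfy the bilinear inequalities. Consider a system in unknowns $y\in(-1,1)^p$ and $r\in\mathbb R^h_{\ge0}$:
$$\ell_s(y)>0\ \text{ for all }s,\qquad\sum_{i=1}^hr_if_{bi}(y)>0\ \text{ for }b=1,\dots,k.\tag{5}$$
Here the $\ell_s$ and $f_{bi}$ are finitely many rational affine functions. The coordinates of $y$ are partitioned into non-empty groups $N_1,\dots,N_k$, and $f_{bi}$ depends only on the coordinates in $N_b$.

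**Lemma 13.** *From (5) we can construct, in polynomial time, an instance with block sizes $|N_1|+1,\dots,|N_k|+1,1$, such that (4) holds if and only if (5) is solvable.*

**Proof:** The weight vector is $u=(z_0,z_1,\dots,z_k,w)$, with $w\in\mathbb R^p$. The blocks are $\{z_0\}$ and $B_b=\{z_b\}\cup\{w_v:v\in N_b\}$ for $b=1,\dots,k$.

Let $L$ bound the sum of the absolute values of the coefficients of each $\ell_s$. Let $\Theta$ consist of the linear forms
$$z_b\pm w_v\quad(v\in N_b),\qquad z_1\ell_s(w/z_1)\pm L(z_b-z_1),$$
for all $b$ and $s$. Define also the linear forms $\gamma_i=\sum_bz_bf_{bi}(w/z_b)$ and $Z=z_1+\dots+z_k$. Choose an integer $M$ exceeding the sum of the absolute values of the coefficients of each $\theta\in\Theta$ and each $\gamma_i$. The inputs are
$$\theta+M(z_0-Z)\quad(\theta\in\Theta),\qquad\gamma_i+Mz_0\quad(i=1,\dots,h),$$
and $\alpha-\beta$ is the form $z_0-Z$. The inputs use every feature. They are consistent, as is seen by taking $z_0=1$ and all other weights zero.

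Suppose (4) holds. Then $z_0<Z$, so $\theta(u)>0$ for every $\theta\in\Theta$. In particular $|w_v|<z_b$ for $v\in N_b$, and we put $y_v=w_v/z_b\in(-1,1)$. With $d=\max_b|z_b-z_1|$, we have $|z_1y_v-w_v|\le d$. Hence
$$z_1\ell_s(y)\ge z_1\ell_s(w/z_1)-Ld>0.$$
Every weight in $B_b$ has absolute value at most $z_b$. By the choice of $M$, each input $\lambda=\theta+M(z_0-Z)$ therefore has $\langle u,\lambda\rangle_{B_b}\le0$. Let $r_i$ be the coefficient of $\gamma_i+Mz_0$ in a non-negative representation of $\mu$. Then
$$0<\langle u,\mu\rangle_{B_b}\le z_b\sum_ir_if_{bi}(y),$$
so $(y,r)$ solves (5).

Conversely, let $(y,r)$ solve (5). Put $z_1=\dots=z_k=1$, $w=y$ and $z_0=k-\eta$. Each $\theta(u)$ is positive and each $|\gamma_i(u)|$ is less than $M$. Hence $u\in W$ for small $\eta>0$. Take $\mu=\sum_ir_i(\gamma_i+Mz_0)$. Its product with $u$ on $B_b$ is positive by (5). Its product on $\{z_0\}$ is positive because $r\neq0$. □

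**Lemma 14.** *Dominance is ∀ℝ-hard for shapes $(2,\dots,2,1)$.*

**Proof:** We reduce from (R3). After a translation and a scaling, the points $(x_i,\rho_i)$ can be assumed to have $x_i\in(-1,1)$ and $\rho_i\ge0$. Each orientation constraint is
$$\pm\big(x_i(\rho_j-\rho_k)+x_j(\rho_k-\rho_i)+x_k(\rho_i-\rho_j)\big)>0.$$
Write it as $F_1+F_2+F_3>0$, where each term involves one $x$-coordinate. It holds exactly when there are reals $s,s'$ with
$$F_1-s>0,\qquad F_2-s'>0,\qquad F_3+s+s'>0.$$
Express $s$ and $s'$ as differences of non-negative unknowns, and collect all such unknowns with the $\rho_i$ in a vector $r$. Each inequality now has the form $F(x_i,r)>0$, where $F$ is affine in $x_i$ and linear in $r$.

Replace it by $F(y,r)>0$, $F(y',r)>0$ and $y<x_i<y'$, with fresh $y,y'\in(-1,1)$. By convexity in one direction and continuity in the other, this preserves solvability. Finally, assign to each $x_i$ the inequality $r_0>0$, where $r_0$ is a fresh coordinate of $r$. We obtain a system (5) whose groups are singletons, and Lemma 13 applies. □

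The next proof uses the idea of Matsui [1996] for forcing many variables towards Boolean values with a single product. In it and the following proof, we reduce from satisfiability of a formula with $p$ variables and at most three literals in each clause.

**Lemma 15.** *Dominance is coNP-hard for shapes $(s,2,1)$.*

**Proof:** Let the first group consist of unknowns $x_1,\dots,x_p$ and $y_{ij}$ for $i<j$. Let the second group be a single unknown $x'$. With $a_i=4^{-i}$ and $\eta=16^{-p-1}$, define
$$X=\sum_ia_ix_i,\qquad Y=\sum_ia_i^2x_i+2\sum_{i<j}a_ia_jy_{ij}.$$
Give the two literals of variable $i$ the values $x_i$ and $1-x_i$. The linear constraints are
$$x_i>0,\qquad y_{ij}>0,\qquad y_{ij}>x_i+x_j-1,\qquad x'<X,$$
together with the requirement that the values in each clause sum to more than $3/4$. The two bilinear constraints are
$$r_2X-r_1(Y-\eta)>0,\qquad r_1x'-r_2>0.$$
This is a system (5), so by Lemma 13 it suffices to show that it is solvable exactly when the formula is satisfiable.

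In any solution $r_1>0$ and $r_2/r_1<x'<X$, so $Y-\eta<X^2$. Also,
$$x_ix_j-y_{ij}<\min\{x_ix_j,\ (1-x_i)(1-x_j)\}\le x_i(1-x_i).$$
The last step bounds the minimum by the average with weights $1-x_i$ and $x_i$. Since $\sum_{j>i}a_j<a_i/3$, we get
$$\eta>Y-X^2=\sum_ia_i^2x_i(1-x_i)-2\sum_{i<j}a_ia_j(x_ix_j-y_{ij})\ge\frac13\sum_ia_i^2x_i(1-x_i).$$
Thus $x_i(1-x_i)<3/16$, and no $x_i$ lies in $[1/4,3/4]$. Every clause has a literal of value greater than $1/4$, and hence greater than $3/4$. Rounding $x$ gives a satisfying assignment.

Conversely, take $x\in(0,1)^p$ close to a satisfying assignment, and put $y_{ij}=x_ix_j$. The clause constraints hold and $Y-X^2<\eta$. Taking $r_1=1$ and $0<r_2<x'<X$, with $r_2$ close to $X$, gives a solution. □

The remaining case needs a different construction, since a singleton block contributes only a sign.

**Lemma 16.** *Dominance is coNP-hard for shapes $(1,\dots,1)$.*

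**Proof:** Use weights $z_0$, $z$, and $w_l$ for each literal $l$. Let $\alpha-\beta$ be $z_0-z$. The inputs are:

- the form $z_0$;
- $z_0-z+\sum_{l\in\kappa}w_l$, for each clause $\kappa$;
- $z_0+z+(p+1)(w_l-w_{\neg l})-\sum_{l'}w_{l'}$, for each literal $l$.

They are consistent and use every feature.

Suppose (4) holds, so that $u$ and $\mu$ have the same signs and $z>z_0>0$. Represent $\mu$ as a non-negative combination of inputs. Let $a$ and $b$ be the total coefficients of the clause inputs and the literal inputs. The $z$-coordinate of $\mu$ is $b-a$, so $b>a$.

The coordinates of $\mu$ at $l$ and $\neg l$ sum to at most $2a-2b<0$. Hence $w_l$ and $w_{\neg l}$ are not both positive. Each clause has $\sum_{l\in\kappa}w_l>z-z_0>0$. The literals of positive weight therefore extend to a satisfying assignment.

Conversely, given a satisfying assignment, let $\mu$ be the sum of the inputs of the true literals. It is negative at the false literals and positive elsewhere. Put $w_l=3$ for true literals, $w_l=-1$ for false ones, and $z=z_0+1/2$. For large $z_0$, this vector is in $W$ and has the same signs as $\mu$. □

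### 5.3 Classification

Call a family $\mathcal C$ of shapes *hereditary* if it is closed under deleting a feature, with empty blocks discarded.

**Theorem 17.** *Let $\mathcal C$ be a hereditary family. Consider deciding $\alpha\succcurlyeq^\Pi_\Lambda\beta$ for partitions $\Pi$ whose shape is in $\mathcal C$.*

*(i) If $\mathcal C$ contains $(2,\dots,2)$ of every length, the problem is ∀ℝ-complete.*

*(ii) Otherwise, if $\mathcal C$ contains $(1,\dots,1)$ of every length, or $(s,2,1)$ for every $s\ge2$, the problem is coNP-complete.*

*(iii) In all other cases the problem is in P.*

**Proof:** In case (i), $\mathcal C$ contains every shape $(2,\dots,2,1)$, so Lemma 14 applies.

In case (ii), heredity bounds the number of non-singleton blocks. Lemma 12(a) gives membership of coNP, and Lemma 15 or 16 gives hardness.

In case (iii), choose $c\ge2$ such that $\mathcal C$ contains neither $(c,2,1)$ nor the shape with $c$ singletons. Every shape in $\mathcal C$ has fewer than $c$ blocks. If it has at most two, we use one linear program or Proposition 11. If it has at most one non-singleton block, Lemma 12(b) applies. Otherwise it has at least three blocks, two of which are not singletons. Its largest block then has fewer than $c$ features, as $(c,2,1)\notin\mathcal C$. So $n<c^2$, and Lemma 12(c) applies. □

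In particular, with at most $k$ blocks of unrestricted size, dominance is in P for $k\le2$ and coNP-complete for each fixed $k\ge3$. With an unrestricted number of blocks it is ∀ℝ-complete, even if no block has more than two features.

## 6 Summary and Discussion

We have shown that the characterisations of scale-invariant maximum margin inference are two cases of one theorem, valid for every unit-free group of feature transformations. For groups that contain all rescalings, and inputs that use every feature, the resulting relations correspond to partitions of the features. Their complexity is determined by the block sizes.

The two-block relations may be useful even when only rescaling is of concern. They are invariant to both kinds of scaling, and every inference they make is valid for $\succcurlyeq^{I,F}_\Lambda$. They can also be strictly more decisive than $\succcurlyeq^C_\Lambda$, while needing only linear programming. We have not evaluated them experimentally.

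Our results assume hard margins and consistent inputs. Theorem 7 does not cover groups that are not unit-free, such as a group applying the same unknown matrix to several sets of features. Theorem 17 concerns only groups that contain every rescaling, and it would be interesting to extend it to the other unit-free groups.
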